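\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Gap-Free Singular Subspace Perturbation Bounds\\ under a Fourth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

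\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times d}$, $d\le m$, have singular values $\sigma_1\ge\dots\ge\sigma_d$ and right-singular vectors $v_i$, and let $\hat v_i$ be the right-singular vectors of $A+E$. We assume only that the entries of $E$ are independent and centered, with a common variance and fourth moments at most $T^2$. For every $A$ and all real weights $g_i$ we show that
\[
\E\Big\|\sum_i g_i(\hat v_i\hat v_i^\top-v_iv_i^\top)\Big\|_F^2
\le C\sum_{i<j}(g_i-g_j)^2\,\frac{T\sigma_i^2+mT^2}{(\sigma_i^2-\sigma_j^2)^2},
\]
where $C$ is an absolute constant. This contains the main bound of Lai and Mangoubi, which was stated for Gaussian noise, monotone weights, and singular value gaps of order at least $\sqrt{mT}$. It answers their two questions, on relaxing the gap assumption and on other noise distributions, simultaneously. The moment condition is optimal: the inequality fails for every centered, unit-variance iid noise with infinite fourth moment. The proof combines mean-square resolvent estimates with a maximum principle from potential theory.
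\end{abstract}

\section{Introduction}

Consider a matrix $A\in\R^{m\times d}$, where $d\le m$, with singular values $\sigma_1\ge\dots\ge\sigma_d$ and orthonormal right-singular vectors $v_1,\dots,v_d$. Many spectral summaries of $A$ have the form
\[
\Psi=\sum_{i=1}^d g_i\,v_iv_i^\top
\]
for some weights $g_i$. The weights $g_i=\one\{i\le k\}$ give the projection onto the top-$k$ singular subspace. The weights $g_i=\sigma_i^2\one\{i\le k\}$ give the best rank-$k$ approximation of the covariance matrix $A^\top A$. Non-monotone weights select individual singular vectors or interior bands of the spectrum.

If only a noisy matrix $\hat A=A+E$ is available, one uses its right-singular vectors $\hat v_i$ to form $\hat\Psi=\sum_i g_i\hat v_i\hat v_i^\top$, and asks how large $\|\hat\Psi-\Psi\|_F$ is. Gaussian noise is the standard model. However, measurement errors may be skewed or heavy-tailed, and noise added for privacy is often Laplace or discrete. The singular values of $A$ may also be much closer to each other than $\|E\|_2$. We give a bound that covers all of these situations.

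\subsection{Related work}

The theorems of Davis--Kahan and Wedin \cite{DK,Wedin} apply to any perturbation. For the top-$k$ projection they give a Frobenius error of order $\sqrt k\,\|E\|_2/(\sigma_k-\sigma_{k+1})$. For iid $N(0,t)$ noise, $\|E\|_2$ is of order $\sqrt{mt}$.

Better bounds are known when $E$ is random and $A$ has low rank $r$ \cite{OVW,OVW2,CZ,Wang,LWW}. Cai and Zhang \cite{CZ} treat $k=r$ and iid sub-Gaussian noise, and obtain the optimal mean-square rate $kd(t\sigma_k^2+mt^2)/\sigma_k^4$. Wang \cite{Wang} allows $k<r$ and all unitarily invariant norms, for Gaussian noise and a gap of order at least $r\sqrt{t(r+\log m)}$. Liu, Wang and Wang \cite{LWW} allow sub-Gaussian entries with unequal variances, under a gap condition and with logarithmic factors, and show that unequal variances cause a bias. For symmetric matrices of any rank, Tran and Vu \cite{TV} refine the Davis--Kahan bound when the gap is at least $4\|E\|_2$.

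Bounds that depend on all the gaps were obtained by Mangoubi and Vishnoi \cite{MV1} for symmetric Gaussian noise, using Dyson Brownian motion. Their later work \cite{MV2} on low-rank approximation under complex Gaussian noise needs only a large $k$-th gap. The closest result to ours is the rectangular bound of Lai and Mangoubi \cite[Theorem 2.2]{LM}. For iid $N(0,t)$ noise and weights $g_i=\gamma_i^2$ that are nonincreasing and vanish for $i>k$, it reads
\begin{equation}\label{eq:LM}
\E\|\hat\Psi-\Psi\|_F^2\le C\,t\sum_{i=1}^k\sum_{j=i+1}^d\frac{(g_i-g_j)^2}{(\sigma_i-\sigma_j)^2}.
\end{equation}
It assumes $\sigma_i-\sigma_{i+1}\ge 8\sqrt{mt}\log(1/\delta)$ for all $i\le k$, where $\delta$ is a failure probability determined by $\sigma$ and $\gamma$. They ask whether this assumption can be relaxed, and whether the bound extends to other distributions.

\subsection{Our contributions}

Theorem \ref{thm:main} strengthens \eqref{eq:LM} in three ways at once. The noise may have any independent centered entries with equal variances and bounded fourth moments. The matrix $A$ is arbitrary. The weights are arbitrary real numbers. No logarithmic factor is lost. In particular, \eqref{eq:LM} holds without any gap assumption as soon as $\sigma_k$ is of order at least $\sqrt{mt}$. For smaller $\sigma_k$ an additional term is needed, and the theorem supplies it. Proposition \ref{prop:tight} shows that the fourth moment is necessary.

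The diffusion argument of \cite{LM} relies on Gaussian increments, and on Weyl's inequality to keep the gaps open. Neither is available here. We use resolvents instead, and deduce the theorem from an inequality for level sets of the weights.

Several ingredients adapt known ideas. Our deterministic approximation of the resolvent has the information-plus-noise form of Dozier and Silverstein \cite{DS}. We estimate its error through an isotropic self-consistent equation, in the manner of He, Knowles and Rosenthal \cite{HKR}, but with exact identities in place of a cumulant expansion. Lemma \ref{lem:location} is a quantitative form of exact separation, a phenomenon which Bai and Silverstein \cite{BS} established for sample covariance matrices, also by deforming the model. Lemma \ref{lem:dom} is the classical equilibrium measure argument of potential theory. The Gaussian lower bound uses an equivariant Cram\'er--Rao argument as in Wahl \cite{Wahl}.

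\section{Main results}

Throughout, $C$ and $c$ denote positive absolute constants. Singular values are listed in nonincreasing order. In case of ties, any measurable choice of orthonormal singular vectors is allowed. Our only assumption concerns the noise.

\begin{assumption}[\bf Noise]\label{ass}
The entries of $E\in\R^{m\times d}$ are independent, have mean zero and a common variance, and satisfy $\E E_{ab}^4\le T^2$, where $T>0$.
\end{assumption}

\noindent The entries need not be identically distributed. For $N(0,t)$ entries one can take $T=\sqrt3\,t$. Define
\begin{equation}\label{eq:p}
\mu_i=\sqrt{\sigma_i^2+mT},\qquad p_{ij}=\frac{T}{(\mu_i-\mu_j)^2+\ell_i^2},
\end{equation}
where $\ell_i>0$ is the unique number for which $\sum_{j=1}^dp_{ij}=1$.

\begin{theorem}[\bf Main result]\label{thm:main}
Let $A\in\R^{m\times d}$ with $d\le m$, let $E$ satisfy Assumption \ref{ass}, and let $g\in\R^d$. Then
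\begin{equation}\label{eq:main}
\E\|\hat\Psi-\Psi\|_F^2\le C\sum_{i,j=1}^dp_{ij}(g_i-g_j)^2 .
\end{equation}
In particular, reading terms with $g_i=g_j$ as zero,
\begin{equation}\label{eq:main2}
\E\|\hat\Psi-\Psi\|_F^2\le C\sum_{i<j}(g_i-g_j)^2\,\frac{T\sigma_i^2+mT^2}{(\sigma_i^2-\sigma_j^2)^2}.
\end{equation}
If $g_i=0$ for $i>k$ and $\sigma_k^2\ge mT$, then
\begin{equation}\label{eq:main3}
\E\|\hat\Psi-\Psi\|_F^2\le C\,T\sum_{i=1}^k\sum_{j=i+1}^d\frac{(g_i-g_j)^2}{(\sigma_i-\sigma_j)^2}.
\end{equation}
\end{theorem}

\noindent The bound \eqref{eq:main} is finite even when singular values coincide. The gap assumption of \cite{LM}, with any failure probability $\delta\le1/e$, implies $\sigma_k^2\ge 64mt\ge mT$. Thus \eqref{eq:main3} contains \eqref{eq:LM}. Section \ref{sec:overview} outlines the proof, and Appendix \ref{app:main} gives it in full.

\subsection{Application to singular subspace recovery}

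Write $V_k=[v_1,\dots,v_k]$ and $\hat V_k=[\hat v_1,\dots,\hat v_k]$.

\begin{corollary}[\bf Subspace recovery]\label{cor:sub}
Under Assumption \ref{ass}, for every $A$ and $k<d$,
\[
\E\|\hat V_k\hat V_k^\top-V_kV_k^\top\|_F^2\le C\sum_{i\le k<j}\frac{T\sigma_i^2+mT^2}{(\sigma_i^2-\sigma_j^2)^2}.
\]
If $\sigma_k^2\ge mT$, this is at most $Ck(d-k)T/(\sigma_k-\sigma_{k+1})^2$. If also $\sigma_i-\sigma_{i+1}\ge a(\sigma_k-\sigma_{k+1})$ for some $a>0$ and all $i\le k$, it is at most $Ca^{-2}(d-k)T/(\sigma_k-\sigma_{k+1})^2$.
\end{corollary}

\noindent The proof is in Appendix \ref{app:sub}. The last two rates are those of \cite[Corollary 2.3]{LM}. For example, take $k=1$ and $\sigma_1^2\ge mT$. A gap that is a large multiple of $\sqrt{dT}$ now guarantees a small error, whereas \cite{LM} requires a gap of order at least $\sqrt{mT}$. When $A$ has rank $k$, the first bound gives the rate of \cite{CZ} with four moments in place of sub-Gaussian tails.

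\subsection{Application to rank-\texorpdfstring{$k$}{k} covariance matrix approximation}

Let $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. The next bound controls the part of the approximation error that comes from the singular vectors.

\begin{corollary}[\bf Rank-$k$ covariance matrix approximation]\label{cor:cov}
Under Assumption \ref{ass}, if $k=d$ or $\sigma_k>\sigma_{k+1}$, then
\[
\E\|\hat V_k\Sigma_k^2\hat V_k^\top-V_k\Sigma_k^2V_k^\top\|_F^2
\le CT\Big(d\sum_{i\le k}\mu_i^2+k\mu_k^2\sum_{j>k}\frac{\sigma_k^4}{(\sigma_k^2-\sigma_j^2)^2}\Big).
\]
\end{corollary}

\noindent The proof is in Appendix \ref{app:cov}. When $\sigma_k^2\ge mT$, the right side is at most a constant times that of \cite[Corollary 2.4]{LM}. That corollary also replaces $\Sigma_k$ by the perturbed singular values, which we do not do here.

The next statement, proved in Appendix \ref{app:tight}, describes the sense in which Theorem \ref{thm:main} is optimal.

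\begin{proposition}[\bf Tightness]\label{prop:tight}\leavevmode
\begin{enumerate}
\item[(a)] Let $E$ have iid $N(0,t)$ entries and $T=\sqrt3\,t$. For every $A$ with $\sigma_k^2\ge mT$ and every $g$ vanishing for $i>k$, we have $\E\|\hat\Psi-\Psi\|_F^2\ge c\sum_{i,j}p_{ij}(g_i-g_j)^2$.
\item[(b)] Fix any centered law with variance one and infinite fourth moment. For iid noise with this law, there are no finite $C,T$ for which \eqref{eq:main2} holds for all $m$ and $A$, even with $d=2$ and $g=(1,0)$.
\item[(c)] The term $mT^2$ in \eqref{eq:main2} cannot be dropped. Nor can the requirement of a common variance in Assumption \ref{ass}.
\end{enumerate}
\end{proposition}

\section{Preliminaries}\label{sec:prelim}

By scaling, we take $T=1$ in the proof of \eqref{eq:main}. We fix three absolute constants in order: a large $K\ge1$, a small $\tau>0$, and a much smaller $\eps>0$. Up to the end of Lemma \ref{lem:location}, constants $C$ do not depend on $\tau$ or $\eps$. We write $\ii=\sqrt{-1}$, and $\|\cdot\|_*$ for the nuclear norm. Set
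\[
\rho=\sqrt{m/\eps},\qquad s_i=\sqrt{\sigma_i^2+\rho^2},\qquad \hat s_i=\sqrt{\hat\sigma_i^2+\rho^2},\qquad O_{il}=\langle\hat v_i,v_l\rangle^2,
\]
where $\hat\sigma_i$ are the singular values of $\hat A$. The matrix $O$ is doubly stochastic, so
\begin{equation}\label{eq:overlap}
\|\hat\Psi-\Psi\|_F^2=\sum_{i,l}O_{il}(g_i-g_l)^2 .
\end{equation}

\subsection{A family of linearizations}

For a nonempty set $\cI\subseteq[d]$ and $u\in[0,1]$, let $V_\cI$ have columns $(v_j)_{j\in\cI}$. The \emph{model} $(\cI,u)$ is
\[
Y=(A+uE)V_\cI,\qquad H=\begin{pmatrix}-\rho I&Y\\Y^\top&\rho I\end{pmatrix},\qquad G=G(z)=(H-z)^{-1},\qquad \eta=\im z\ge K.
\]
We call $([d],1)$ the \emph{full model}. We have $G^\top=G$ and $\|G\|_2\le1/\eta$. Let $P$ be the projection onto the second block and $P^\perp=I-P$. The Schur complement formula gives, on the range of $P$,
\begin{equation}\label{eq:schur}
PGP=(z+\rho)(Y^\top Y+\rho^2-z^2)^{-1}.
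\end{equation}

Label the rows and columns of $E$ by disjoint sets, and write $a\sim b$ if one label is a row and the other a column. Put $f_a=(e_a,0)$ for a row and $f_b=(0,V_\cI^\top e_b)$ for a column. These vectors have norm at most one. The sum of $f_af_a^\top$ is $P^\perp$ over the rows and $P$ over the columns. Write $y_a=f_a^\top y$ and $G_{ab}=f_a^\top Gf_b$, so that $\sum_a|y_a|^2=\|y\|^2$ and $\sum_{a,b}|G_{ab}|^2=\|G\|_F^2$. With $w_{ab}=w_{ba}=uE_{ab}$,
\[
H=H_0+W,\qquad H_0=\E H,\qquad W=\sum_{a\sim b}w_{ab}f_af_b^\top ,
\]
where the sum is over ordered pairs. Let $t\le1$ denote the variance of $w_{ab}$, and define
\[
\alpha=t\,\E\tr(PG),\qquad\beta=t\,\E\tr(P^\perp G),\qquad B=t\sum_{a\sim b}G_{aa}f_bf_b^\top,\qquad M=(H_0-z-\E B)^{-1}.
\]
Here $B=t\tr(PG)P^\perp+t\tr(P^\perp G)P$, so $\E B=\alpha P^\perp+\beta P$. The inverse $M$ exists because $\im\alpha,\im\beta\ge0$.

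\subsection{Weighted norms}

The letter $Q$ stands for either $I$ or $Q_0=P+\eta^{-1}P^\perp$. Define
\[
q_a=\|QGf_a\|,\qquad X_Q=\|QG\|_F^2=\sum_aq_a^2=\eta^{-1}\im\tr(QGQ),\qquad n_Q=\E X_Q+\eta^{-2}.
\]
For $Q=I$ we write $r_a$ and $X$ in place of $q_a$ and $X_Q$. Since $\eta^{-1}I\preceq Q\preceq I$,
\begin{equation}\label{eq:qr}
r_a/\eta\le q_a\le r_a\le1/\eta,\qquad\text{and hence}\qquad r_aq_b\le q_a .
\end{equation}

\subsection{Other preliminaries}

For $J\subseteq[d]$ define the potential
\[
\theta_J(\omega)=\sum_{j\in J}|s_j-\omega|^{-2},\qquad\theta=\theta_{[d]},
\]
with the value $+\infty$ at a pole. It decreases as $\im\omega>0$ increases. The triangle inequality gives, for $\zeta,\omega$ in the upper half-plane,
\begin{equation}\label{eq:harnack}
\theta_J(\zeta)\le\big(1+|\zeta-\omega|/\im\zeta\big)^2\,\theta_J(\omega).
\end{equation}

We use the Efron--Stein inequality \cite[Section 3.1]{BLM} in the following form. If $F$ is a square-integrable function of independent variables $(w_e)$, and $F^e$ does not depend on $w_e$, then $\Var F\le\sum_e\E|F-F^e|^2$.

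\section{Overview of proof of Theorem \ref{thm:main}}\label{sec:overview}

\subsection{Approximating the resolvent with four moments}

Setting one noise entry $w$ to zero changes each norm $\|QGy\|$ by a factor of at most $1+|w|$. We arrange the calculation so that at most four such factors occur. This gives concentration of $X_Q$ (Lemma \ref{lem:conc}) and the estimate $\E\|Q(G-M)x\|^2\le Cn_Q\|Mx\|^2$ (Lemma \ref{lem:iso}). The weight $Q_0$ suppresses the $m$ left coordinates, whose contribution would be too large when $m\gg d$.

\subsection{Locating the singular values}

The noise may shift the singular values by much more than their gaps. We describe the shift by a map $\omega\mapsto z(\omega)$, defined where $\theta(\omega)$ is small (Lemma \ref{lem:map}). To control an index, we open a gap in the spectrum by deleting singular directions of $A$. A smoothed indicator of the event that the gap survives has small variance, so its mean is close to $0$ or to $1$. As the noise is turned on continuously, the mean must stay close to $1$. Interlacing then restores the deleted directions (Lemma \ref{lem:location}).

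\subsection{Bounding the overlaps by a maximum principle}

To each index $i$ we attach a random point $\zeta_i=s_i+\ii R_i$, where $R_i$ is a scale at which $\hat s_i$ is near its predicted position. Lemma \ref{lem:tails} gives tail bounds for $R_i$ and for the overlaps. Adding such bounds over scales would lose a logarithm. We use a maximum principle instead. For a fixed $l$ and any set $J$, it bounds the overlap of $v_l$ with the distant indices $i$ for which $J$ supplies at least half of $\theta(\zeta_i)$ (Lemma \ref{lem:major}).

\subsection{Integrating over level sets of the weights}

If $|g_i-g_l|>2\lambda$, then every $g_j$ is at distance more than $\lambda$ from $g_i$ or from $g_l$. This splits the potential into two parts, and the preceding lemmas handle whichever part dominates. The result is
\begin{equation}\label{eq:level}
\E\sum_{i,l}O_{il}\one\{|g_i-g_l|>2\lambda\}\le C\sum_{i,j}p_{ij}\one\{|g_i-g_j|>\lambda\}\qquad(\lambda>0).
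\end{equation}
Integrating against $8\lambda\,\mathrm d\lambda$ and using \eqref{eq:overlap} gives \eqref{eq:main}.

\section{Conclusion}

A single sum over pairs of singular values bounds the mean-square perturbation of every weighted combination of right-singular projections of every matrix. Among centered iid noise laws of finite variance, the bound holds exactly for those with a finite fourth moment. We have not optimized the constant. Our matching lower bound is for Gaussian noise with $\sigma_k^2\ge mT$. We do not know whether the upper bound extends to independent isotropic rows with dependent coordinates.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemmas \ref{lem:conc}--\ref{lem:map} hold in every model $(\cI,u)$.

\subsection{Proof of Lemma \ref{lem:conc}}

Fix an entry $e=\{a,b\}$ with $a\sim b$. Write $w=w_{ab}$, $\bar w=1+|w|$ and $\Delta=f_af_b^\top+f_bf_a^\top$, so that $\|\Delta\|_2\le1$. A superscript $e$ means that $w$ is replaced by zero, with all deterministic quantities unchanged. The resolvent identity reads
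\begin{equation}\label{eq:res}
G-G^e=-wG\Delta G^e=-wG^e\Delta G .
\end{equation}
Since $\|QG\Delta G^ey\|\le\eta^{-1}\|G^ey\|\le\|QG^ey\|$, and likewise with $G$ and $G^e$ exchanged,
\begin{equation}\label{eq:compare}
\|QGy\|\le\bar w\|QG^ey\|,\qquad\|QG^ey\|\le\bar w\|QGy\|\qquad\text{for all }y.
\end{equation}
Also $QG\Delta G^eQ=QGf_a(QG^ef_b)^\top+QGf_b(QG^ef_a)^\top$, and so
\begin{equation}\label{eq:nuclear}
\|Q(G-G^e)Q\|_*\le D_e:=2\bar w^2q_a^eq_b^e .
\end{equation}
The same $D_e$ is a bound if the entry $w$ in $G$ is replaced by any number between $0$ and $w$.

We remove superscripts by the following rule. Suppose that $\Phi,\Phi'\ge0$, that $\Phi$ does not depend on $w$, and that $\Phi\le\Phi'$ whenever $|w|\le2$. Since $\E\bar w^4\le16$ and $\PP(|w|\le2)\ge15/16$, independence gives
\begin{equation}\label{eq:transfer}
\E[\bar w^4\Phi]\le18\,\E\big[\Phi\one\{|w|\le2\}\big]\le18\,\E\Phi' .
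\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
If $K$ is large enough, then $\|X_Q\|_{L^4}\le Cn_Q$ and $\sum_e\E D_e^2\le Cn_Q^2$.
\end{lemma}

\begin{proof}
Let $N=X_Q+\eta^{-2}$, which is a bounded random variable. The matrix $G-G^e$ has rank at most two and norm at most $2/\eta$. Hence $|N-N^e|\le4\eta^{-2}$, and $N/5\le N^e\le5N$. By \eqref{eq:nuclear} we also have $|N-N^e|\le D_e/\eta$. For $p=1,2$, Efron--Stein, \eqref{eq:compare} and \eqref{eq:transfer} give
\[
\Var(N^p)\le C\eta^{-2}\sum_e\E\big[(N^e)^{2p-2}D_e^2\big]\le C\eta^{-2}\,\E\Big[N^{2p-2}\sum_{a,b}q_a^2q_b^2\Big]\le C\eta^{-2}\,\E N^{2p}.
\]
For large $K$ this implies $\E N^{2p}\le2(\E N^p)^2$, which proves the first claim. In the same way, $\sum_e\E D_e^2\le C\,\E X_Q^2\le Cn_Q^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:iso}}

\begin{lemma}[Mean-square approximation of the resolvent]\label{lem:iso}
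If $\E X\le1$, then for every deterministic complex vector $x$,
\[
\E\|Q(G-M)x\|^2\le Cn_Q\|Mx\|^2 .
\]
\end{lemma}

\begin{proof}
Normalize so that $v=Mx$ is a unit vector; in this proof $v_b$ means $f_b^\top v$. Put $y=Gx$ and $\xi=v-y=G(W+\E B)v$. Then
\begin{equation}\label{eq:xi}
\xi=\sum_{a\sim b}v_bF_{ab}+G(\E B-B)v,\qquad F_{ab}=w_{ab}Gf_a+tG_{aa}Gf_b .
\end{equation}
Note that $n_Q\le n_I\le2$. Efron--Stein and Lemma \ref{lem:conc} with $Q=I$ give $\E\|B-\E B\|_2^2\le C$. So the last term in the formula for $\xi$ has $L^2$ norm at most $C/\eta\le C\sqrt{n_Q}$.

Fix $a\sim b$ and $e=\{a,b\}$. By \eqref{eq:res}, $F_{ab}=F'+F''$, where
\begin{align*}
F'&=wG^ef_a-(w^2-t)G^e_{aa}G^ef_b,\\
F''&=-(w^2-t)G^e_{aa}(G-G^e)f_b-w^2G^e_{ab}Gf_a+t(G_{aa}-G^e_{aa})Gf_b .
\end{align*}
Given the other entries, $F'$ has mean zero. Therefore
\begin{equation}\label{eq:split}
\E\langle Q\xi,QF_{ab}\rangle=\E\langle Q(\xi-\xi^e),QF_{ab}\rangle+\E\langle Q\xi^e,QF''\rangle .
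\end{equation}
Define
\[
\psi_{ab}=q_a|y_b|+q_b|y_a|,\qquad\phi_{ab}=q_a|G_{ab}|+r_a(q_ar_b+r_aq_b).
\]
From \eqref{eq:qr}, \eqref{eq:res} and \eqref{eq:compare} we obtain
\begin{equation}\label{eq:three}
\|Q(\xi-\xi^e)\|\le\bar w^2\psi^e_{ab},\qquad\|QF_{ab}\|\le\bar wq_a\le\bar w^2q_a^e,\qquad\|QF''\|\le2\bar w^4\phi^e_{ab}.
\end{equation}
For the last inequality, the three terms of $QF''$ have norms at most
\[
\bar w^4r_a^e(q_a^er_b^e+q_b^er_a^e),\qquad\bar w^3|G^e_{ab}|q_a^e,\qquad\bar w^3(r_a^e)^2q_b^e .
\]

Suppose now that $|w|\le2$. By \eqref{eq:compare}, each $q^e$ and $r^e$ is at most three times the corresponding $q$ or $r$. The identity $y_a^e=y_a+w(G^e_{aa}y_b+G^e_{ab}y_a)$ gives $|y^e_a|\le C(|y_a|+r_a|y_b|)$, and similarly with $a,b$ exchanged. The same identity for $x=f_b$ gives $|G^e_{ab}|\le C(|G_{ab}|+r_ar_b)$. Using \eqref{eq:qr}, we conclude that on this event
\[
\psi^e_{ab}\le C\psi_{ab},\qquad\phi^e_{ab}\le C\phi_{ab}\le 3Cq_a,\qquad\|Q\xi^e\|\le\|Q\xi\|+C\psi_{ab}.
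\]
Insert \eqref{eq:three} into \eqref{eq:split} and apply \eqref{eq:transfer}. This gives
\[
|\E\langle Q\xi,QF_{ab}\rangle|\le C\,\E\big[q_a\psi_{ab}+\|Q\xi\|\phi_{ab}\big].
\]
By Cauchy--Schwarz,
\[
\sum_{a,b}|v_b|q_a\psi_{ab}\le2X_Q\|y\|,\qquad\sum_{a,b}|v_b|\phi_{ab}\le\sqrt{X_Q}\,\big(\sqrt X+2X\big).
\]
Take the inner product of $Q\xi$ with $Q$ applied to \eqref{eq:xi}. Since $\|y\|\le1+\|\xi\|$, H\"older's inequality and Lemma \ref{lem:conc} yield
\[
\|Q\xi\|_{L^2}^2\le Cn_Q\big(1+\|\xi\|_{L^2}\big)+C\sqrt{n_Q}\,\|Q\xi\|_{L^2}.
\]
The vector $\xi$ is bounded, so these norms are finite. The case $Q=I$ gives $\|\xi\|_{L^2}\le C$. Substituting this back proves the lemma for both choices of $Q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:map}}

Define
\begin{align*}
\cD&=\{z:\ \re z\ge\rho/4,\ \im z\ge K,\ \E X(z)\le\tau\},\\
\cU&=\{\omega:\ \re\omega\ge\rho/2,\ \im\omega\ge2K,\ \theta_\cI(\omega)\le\eps\}.
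\end{align*}
For $z\in\cD$ put $\omega(z)=z+h(z,\alpha(z),\beta(z))$, where, with the principal square root,
\[
h(z,\alpha,\beta)=z\sqrt{1+\frac{(z-\rho)\alpha+(z+\rho)\beta+\alpha\beta}{z^2}}-z .
\]
Thus $\omega^2=\rho^2+(z+\rho+\alpha)(z-\rho+\beta)$.

\begin{lemma}[The spectral shift]\label{lem:map}
For $z,z'\in\cD$, with $\omega=\omega(z)$ and $\omega'=\omega(z')$,
\begin{gather}
|z-\omega|\le\frac\rho{100},\qquad|\im(z-\omega)|\le\frac{\im\omega}{100},\qquad|(z-\omega)-(z'-\omega')|\le\frac{|\omega-\omega'|}{100},\label{eq:lip}\\
\E X(z)\le C(\theta_\cI(\omega)+\eps),\qquad\E X_{Q_0}(z)\le C(\theta_\cI(\omega)+\eps\eta^{-2}).\label{eq:Xbound}
\end{gather}
Every $\omega\in\cU$ has a unique preimage $z(\omega)\in\cD$. For fixed $\cI$ and $\omega$, this preimage is continuous in $u$.
\end{lemma}

\begin{proof}
On $\cD$, Cauchy--Schwarz and $d\le m$ give $|\alpha|,|\beta|\le\sqrt{m\tau}\le\tau\rho$. We also have $0\le\im\alpha,\im\beta\le\tau\eta$. Both $\alpha$ and $\beta$ are $\tau$-Lipschitz on $\cD$, because $\|G(z)-G(z')\|_*\le|z-z'|\,\|G(z)\|_F\|G(z')\|_F$.

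On the convex set $\{\re z\ge\rho/4,\ |\alpha|\le\tau\rho,\ |\beta|\le\tau\rho\}$, the fraction in $h$ has modulus at most $C\tau\rho/|z|$. So $h$ is holomorphic there, and
\begin{equation}\label{eq:h}
|h|\le C\tau\rho,\qquad|\partial_zh|\le C\tau,\qquad|\partial_\alpha h|+|\partial_\beta h|\le C.
\end{equation}
Moreover $h$ is real at real arguments. Hence $\omega(z)-z$ is $C\tau$-Lipschitz on $\cD$, and its imaginary part has modulus at most $C\tau\eta$. We fix $\tau\le1/100$ small enough that \eqref{eq:lip} follows. In particular, $\omega(\cdot)$ is injective.

In the singular bases of $AV_\cI$, the matrix $M$ is a direct sum of the blocks
\begin{equation}\label{eq:blocks}
\frac1{s_j^2-\omega^2}\begin{pmatrix}z-\rho+\beta&\sigma_j\\\sigma_j&z+\rho+\alpha\end{pmatrix},\qquad j\in\cI,
\end{equation}
and of $m-|\cI|$ scalars $-1/(z+\rho+\alpha)$ acting in the range of $P^\perp$. Since $\re\omega\ge\rho/5$, we have $|s_j+\omega|\ge(s_j+|\omega|)/\sqrt2$, and the $j$-th block has norm at most $C/|s_j-\omega|$. The scalars have modulus at most $1/\rho$, and $m/\rho^2=\eps$. Therefore
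\[
\|M\|_F^2\le C\theta_\cI(\omega)+\eps,\qquad\|MQ_0\|_F^2\le C\theta_\cI(\omega)+\eps\eta^{-2}.
\]
The unweighted case of Lemma \ref{lem:iso} gives $\E\|Gx\|^2\le C\|Mx\|^2$. Applying this to the columns of $Q$, we get $\E X_Q=\E\|GQ\|_F^2\le C\|MQ\|_F^2$. This proves \eqref{eq:Xbound}.

The set $\cU$ is connected, since it is stable under upward translation and contains every point with $\re\omega\ge\rho/2$ and large imaginary part. It meets $\omega(\cD)$, as one sees by taking $z=\rho+\ii R$ with $R$ large. The set $\omega(\cD)$ is closed, because $\cD$ is closed and $\omega(z)-z$ is bounded and continuous. Suppose $z\in\cD$ and $\omega(z)\in\cU$. If $\eps$ is small enough relative to $\tau$, then \eqref{eq:lip} and \eqref{eq:Xbound} make all three inequalities defining $\cD$ strict at $z$. By the open mapping theorem, $\omega(\cD)$ contains a neighborhood of $\omega(z)$. It follows that $\cU\subseteq\omega(\cD)$.

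Finally, $\E X$, $\alpha$ and $\beta$ are jointly continuous in $(u,z)$ by bounded convergence. If $u_n\to u$, the preimages of $\omega$ are bounded, and each of their limit points is a preimage in the model $(\cI,u)$. Uniqueness gives continuity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:location}}

From now on, $\cU$ and $z(\cdot)$ refer to the full model.

\begin{lemma}[Location of the singular values]\label{lem:location}
Let $\zeta=x+\ii\delta$ with $x\ge\rho/2$ and $\delta>0$. Suppose that $\kappa:=\theta(\zeta)+\delta^{-2}\le\eps^2$. Then $\zeta\in\cU$, and with probability at least $1-C\kappa/\eps$ the following hold for all $i$:
\[
s_i\ge x+\delta\ \Longrightarrow\ \hat s_i\ge\re z(\zeta)-\delta,\qquad\quad
s_i\le x-\delta\ \Longrightarrow\ \hat s_i\le\re z(\zeta)+\delta .
\]
\end{lemma}

\begin{proof}
We take $\eps^{-1/2}\ge2K$, so that $\zeta\in\cU$. Let $\cI=\{j:|s_j-x|\ge\delta\}$. There is nothing to prove if $\cI$ is empty. Put
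\[
k_+=|\{j:s_j\ge x+\delta\}|,\qquad k_0=d-|\cI|\le2\delta^2\kappa,\qquad\omega_0=x+\ii\sqrt{\eps/\kappa}.
\]
Then $\eps^{-1/2}\le\im\omega_0\le\delta$ and $\theta_\cI(\omega_0)\le2\kappa\le\eps$. Let $z_u$ be the preimage of $\omega_0$ in the model $(\cI,u)$.

\medskip\noindent\emph{Step 1: the gap survives.} We work in the model $(\cI,u)$ at $z=z_u$. By Lemma \ref{lem:map}, $\eta^2$ is within a factor of two of $\eps/\kappa$, and
\begin{equation}\label{eq:small}
\eta^2\,\E X_{Q_0}\le C\eps\le1/32,\qquad n_{Q_0}\le2\eta^{-2}.
\end{equation}
Let $\hat k$ be the number of eigenvalues of $(Y^\top Y+\rho^2)^{1/2}$ that exceed $\re z$. Let $\varphi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. Define
\[
\chi=\one\{\hat k=k_+\}\,\varphi(\eta\|PGP\|_2).
\]
If one of these eigenvalues equals $\re z$, then \eqref{eq:schur} gives $\eta\|PGP\|_2\ge|z+\rho|/|z+\re z|\ge1/2$, and the factor $\varphi$ vanishes. Hence $\chi$ is continuous in $(Y,z)$, and $\E\chi$ is continuous in $u$. At $u=0$ we have $z=\omega_0$, and $\chi=1$ by \eqref{eq:small}.

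Take $Q=Q_0$ in \eqref{eq:nuclear}. We claim that $|\chi-\chi^e|\le8\eta D_e$. If $\hat k=\hat k^e$, this follows because $\varphi$ is $4$-Lipschitz. Otherwise an eigenvalue equals $\re z$ for some value of the entry between $0$ and $w$. The factor $\varphi$ vanishes at that value, so both $\chi$ and $\chi^e$ lie in $[0,8\eta D_e]$. This proves the claim. We also have $\eta^2|X_{Q_0}-X_{Q_0}^e|\le\eta D_e$. Efron--Stein, Lemma \ref{lem:conc} and \eqref{eq:small} now give
\[
\Var\chi+\Var(\eta^2X_{Q_0})\le C\eta^2n_{Q_0}^2\le C\eta^{-2}.
\]
If $0<\chi<1$, then $\eta^2X_{Q_0}>1/16$. By Chebyshev's inequality this has probability at most $C\eta^{-2}$. So for every $u$,
\[
\E\chi\,(1-\E\chi)=\Var\chi+\E[\chi(1-\chi)]\le C\kappa/\eps\le C\eps<1/4 .
\]
The continuous function $u\mapsto\E\chi$ starts at $1$ and never equals $1/2$. Hence at $u=1$ we have $\PP(\hat k=k_+)\ge\E\chi\ge1-C\kappa/\eps$.

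\medskip\noindent\emph{Step 2: return to the full model.} The matrix $Y^\top Y$ of the model $(\cI,1)$ is a principal submatrix of that of the full model, with $k_0$ indices deleted. On the event $\hat k=k_+$, Cauchy interlacing gives $\hat s_i>\re z_1$ for $i\le k_+$, and $\hat s_i\le\re z_1$ for $i>k_++k_0$. It remains to show that $|\re z_1-\re z|\le\delta$, where now $z=z(\zeta)$.

Pad the resolvent of the model $(\cI,1)$ at $z$ with zeros. By the Schur complement formula, it differs from the full resolvent by a matrix of rank at most $k_0$. The difference has spectral norm at most $2/\im z$, hence nuclear norm at most $5\kappa\delta$. So $\alpha$ and $\beta$ differ between the two models by at most $5\kappa\delta$, and $\E X$ differs by at most $6\kappa$. By \eqref{eq:Xbound}, $z$ lies in the domain $\cD$ of the model $(\cI,1)$. By \eqref{eq:h}, its image $\omega'$ in that model satisfies $|\omega'-\zeta|\le C\kappa\delta\le\delta/2$. Then \eqref{eq:lip} gives
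\[
|\re z_1-\re z|\le|\re(\omega_0-\omega')|+|\omega_0-\omega'|/100\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:tails}}

The constant $\eps$ is now fixed, and $C$ may depend on it. Let $\eps_1=\eps^2/37$, and define $\eta_i>0$ by $\theta(s_i+\ii\eta_i)=\eps_1$. Call a point $\omega=s_j+\ii\delta$ \emph{admissible} if $\delta\ge\eta_j$. Such a point satisfies $\delta^{-2}\le\theta(\omega)\le\eps_1$ and lies in $\cU$.

Let $\omega$ be admissible and $z=z(\omega)$. Then $n_{Q_0}\le C\theta(\omega)$ by \eqref{eq:Xbound}, and $|z-\omega|\le|\omega|/100$. Apply Lemma \ref{lem:iso} with $Q=Q_0$ and $x=(0,e_l)$, and keep only the second block. By \eqref{eq:schur} and \eqref{eq:blocks}, after division by $|z+\rho|^2\ge|z|^2$,
\begin{equation}\label{eq:key}
\E\sum_iO_{il}\left|\frac1{\hat s_i^2-z^2}-\frac{b_\omega}{s_l^2-\omega^2}\right|^2\le\frac{C\,\theta(\omega)}{|\omega|^2|s_l-\omega|^2}\qquad(l\in[d]).
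\end{equation}
Here $b_\omega=1+\alpha/(z+\rho)$ satisfies $|b_\omega-1|\le1/100$.

Let $R_i$ be the least $R\in\{\eta_i,2\eta_i,4\eta_i,\dots\}$ with $|\hat s_i-z(s_i+\ii R)|\le4R$. It exists by \eqref{eq:lip}. Put $\zeta_i=s_i+\ii R_i$, which is a random admissible point.

\begin{lemma}[Tail bounds]\label{lem:tails}
For every $l\in[d]$ and $\kappa\ge0$,
\begin{gather}
\PP\big(\theta(\zeta_l)\le\kappa\big)\le C\kappa,\label{eq:tail1}\\
\E\sum_iO_{il}\one\big\{\theta(s_l+\ii|s_i-s_l|)\le\kappa\big\}\le C\kappa.\label{eq:tail2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\omega=s_l+\ii\delta$ be admissible, and let $z=z(\omega)$. By \eqref{eq:harnack}, each of the points $\zeta=\omega\pm\delta,\ \omega\pm5\delta$ satisfies $\theta(\zeta)+\delta^{-2}\le37\theta(\omega)\le\eps^2$. Apply Lemma \ref{lem:location} at those whose real part is at least $\rho/2$, and compare $z(\zeta)$ with $z$ by \eqref{eq:lip}. Outside an event of probability $C\theta(\omega)$, we obtain
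\begin{equation}\label{eq:good}
|\hat s_l-z|\le4\delta,\qquad\text{and}\qquad|\hat s_i-z|\ge3\delta\ \text{ whenever }|s_i-s_l|\ge6\delta .
\end{equation}
Indeed, the points $\omega\pm\delta$ give $|\hat s_l-\re z|\le2.02\delta$, and $\im z\le1.01\delta$. If $s_l-\delta<\rho/2$, the required lower bound on $\hat s_l$ is automatic, since then $\re z\le1.01s_l\le2.02\delta$. The points $\omega\pm5\delta$ give the second assertion. The point $\omega-5\delta$ is needed only if some $s_i\le s_l-6\delta$, and then its real part exceeds $\rho$.

If $|\hat s_i-z|\ge3\delta$, then $|\hat s_i^2-z^2|\ge2.97\delta|\omega|$. On the other hand, $|s_l^2-\omega^2|\le2\delta|\omega|$. So the difference inside \eqref{eq:key} has modulus at least $1/(10\delta|\omega|)$. From \eqref{eq:key} and \eqref{eq:good} we conclude that
\begin{equation}\label{eq:raw}
\PP(|\hat s_l-z|>4\delta)\le C\theta(\omega),\qquad\E\sum_{i:\,|s_i-s_l|\ge6\delta}O_{il}\le C\theta(\omega).
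\end{equation}

Both claims are trivial unless $0<\kappa<\eps_1/36$. For \eqref{eq:tail1}, let $R$ be the least value in $\{\eta_l,2\eta_l,\dots\}$ with $\theta(s_l+\ii R)\le\kappa$. Then $R\ge2\eta_l$, and the event in question is $\{R_l>R/2\}$. Use \eqref{eq:raw} with $\delta=R/2$, for which $\theta(\omega)\le4\kappa$. For \eqref{eq:tail2}, choose $\delta$ with $\theta(s_l+6\ii\delta)=\kappa$. Then $\theta(\omega)\le36\kappa<\eps_1$, so \eqref{eq:raw} applies.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:dom} and \ref{lem:major}}

\begin{lemma}[Domination principle]\label{lem:dom}
Let $\nu$ be a finite measure on a finite subset $\cF$ of the upper half-plane. Let $J\subseteq[d]$ and $\kappa\ge0$. If $\int|\omega-\bar\zeta|^{-2}\,\mathrm d\nu(\zeta)\le\kappa\,\theta_J(\omega)$ for all $\omega\in\cF$, then $\nu(\cF)\le4\kappa|J|$.
\end{lemma}

\begin{proof}
We may assume that $\cF$ is nonempty. The kernel $|\omega-\bar\zeta|^{-2}$ is symmetric and has positive entries. So $\frac12\sum_{\omega,\zeta}a_\omega a_\zeta|\omega-\bar\zeta|^{-2}-\sum_\omega a_\omega$ has a minimizer $a\in[0,\infty)^\cF$. Put $U(\zeta)=\sum_\omega a_\omega|\omega-\bar\zeta|^{-2}$. The first-order conditions say that $U\ge1$ on $\cF$, with equality on the support of $a$.

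For real $s$, let $\zeta$ be a point of this support nearest to $s$. Every $\omega$ in the support satisfies $|\omega-\bar\zeta|\le|\omega-s|+|s-\zeta|\le2|\omega-s|$. Hence $U(s)\le4U(\zeta)=4$, and
\[
\nu(\cF)\le\int U\,\mathrm d\nu\le\kappa\sum_\omega a_\omega\theta_J(\omega)=\kappa\sum_{j\in J}U(s_j)\le4\kappa|J|.\qedhere
\]
\end{proof}

For $l\in[d]$, define a deterministic measure on the upper half-plane by
\[
\nu_l(S)=\E\sum_iO_{il}\,\one\big\{\zeta_i\in S,\ |s_i-s_l|\ge\max(R_i,\eta_l)\big\}.
\]
It is carried by countably many atoms. Each atom $\zeta$ is admissible and satisfies $|\zeta-s_l|\ge\eta_l$.

\begin{lemma}[Mass of the region where a set dominates]\label{lem:major}
For every $l\in[d]$ and $J\subseteq[d]$,
\[
\nu_l\{\zeta:\theta_J(\zeta)\ge\theta(\zeta)/2\}\le C\,\theta_J(s_l+\ii\eta_l).
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_l$ and $\kappa_J=\theta_J(s_l+\ii\eta_l)$.

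\medskip\noindent\emph{Step 1: two estimates for $\nu$.} Let $\Theta(\zeta)=\theta(s_l+\ii|\zeta-s_l|)$. By \eqref{eq:harnack}, $\Theta\le9\theta$. The indices counted by $\nu$ satisfy $|\zeta_i-s_l|\le\sqrt2\,|s_i-s_l|$, so $\theta(s_l+\ii|s_i-s_l|)\le2\Theta(\zeta_i)$. Thus \eqref{eq:tail2} gives
\begin{equation}\label{eq:nutail}
\nu\{\Theta\le\kappa\}\le C\kappa,\qquad\nu\{\theta\le\kappa\}\le C\kappa\qquad(\kappa\ge0).
\end{equation}
For an atom $\omega$, let $\cN(\omega)=\{\zeta:|\zeta|\le8|\omega|,\ |\zeta-s_l|\ge|\omega-s_l|/8\}$. On this set $\Theta\le64\,\Theta(\omega)$, so $\nu(\cN(\omega))\le C\theta(\omega)$. Let $z=z(\omega)$. The definition of $R_i$ and \eqref{eq:lip} give
\[
|\hat s_i-z|\le4R_i+1.01|\zeta_i-\omega|\le6|\omega-\bar\zeta_i|.
\]
If $\zeta_i\in\cN(\omega)$, this also implies $|\hat s_i+z|\le C|\omega|$. Since $|s_l^2-\omega^2|\ge|\omega||s_l-\omega|$, for such $i$ we get
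\[
\frac1{|\omega-\bar\zeta_i|^2}\le\frac{C|\omega|^2}{|\hat s_i^2-z^2|^2}\le C|\omega|^2\left|\frac1{\hat s_i^2-z^2}-\frac{b_\omega}{s_l^2-\omega^2}\right|^2+\frac C{|s_l-\omega|^2}.
\]
Together with \eqref{eq:key} and the bound on $\nu(\cN(\omega))$, this yields
\begin{equation}\label{eq:poisson}
\int_{\cN(\omega)}\frac{\mathrm d\nu(\zeta)}{|\omega-\bar\zeta|^2}\le\frac{C\,\theta(\omega)}{|\omega-s_l|^2}.
\end{equation}

\noindent\emph{Step 2: a partition into cells.} Assign to $\zeta$ the center $o(\zeta)=0$ if $|\zeta|\le s_l/2$, and $o(\zeta)=s_l$ otherwise. For $o\in\{0,s_l\}$ and $L\in2^{\mathbb Z}$, set
\[
\cZ_{o,L}=\{\zeta:o(\zeta)=o,\ L\le|\zeta-o|<2L\},\qquad J_{o,L}=\{j\in J:L/2\le|s_j-o|\le4L\}.
\]
If $\omega$ and $\zeta$ lie in the same cell, then $\zeta\in\cN(\omega)$. For $o=0$, this holds because $|\zeta|\le2|\omega|$ and $|\zeta-s_l|\ge s_l/2\ge|\omega-s_l|/3$. For $o=s_l$, it holds because $|\zeta-s_l|\ge|\omega-s_l|/2$ and $|\zeta|\le3s_l+2|\omega|\le8|\omega|$.

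Consider an atom $\zeta\in\cZ_{o,L}$ with $\theta_J(\zeta)\ge\theta(\zeta)/2$. Call it \emph{local} if $\theta_{J_{o,L}}(\zeta)\ge\theta(\zeta)/4$, and \emph{nonlocal} otherwise. For $j\in J\setminus J_{o,L}$ we have $|s_j-\zeta|\ge\frac12\max(|s_j-o|,|\zeta-o|)$. So a nonlocal atom satisfies
\begin{equation}\label{eq:nonlocal}
\theta(\zeta)\le16\sum_{j\in J}\max(|s_j-o|,|\zeta-o|)^{-2}.
\end{equation}
For each class of atoms below, it suffices to bound the mass of an arbitrary nonempty finite subset $\cF$.

\medskip\noindent\emph{Step 3: local atoms.} Let $\cF$ consist of local atoms in one cell $\cZ_{o,L}$. Put $\Lambda=s_l$ if $o=0$, and $\Lambda=L$ otherwise. On $\cF$ we have $\Lambda/2\le|\omega-s_l|\le2\Lambda$, which also gives $\eta_l\le2\Lambda$. Moreover $|s_j-s_l|\le4\Lambda$ for $j\in J_{o,L}$. By \eqref{eq:poisson}, Lemma \ref{lem:dom} applies to the restriction of $\nu$ to $\cF$, with the set $J_{o,L}$ and $\kappa=C/\Lambda^2$. Hence
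\[
\nu(\cF)\le C|J_{o,L}|/\Lambda^2\le C\,\theta_{J_{o,L}}(s_l+\ii\eta_l).
\]
Each $j$ belongs to at most eight of the sets $J_{o,L}$. So the local atoms have total mass at most $C\kappa_J$.

\medskip\noindent\emph{Step 4: nonlocal atoms.} If $o=s_l$, then \eqref{eq:nonlocal} and $|\zeta-s_l|\ge\eta_l$ give $\theta(\zeta)\le32\kappa_J$. By \eqref{eq:nutail}, these atoms have total mass at most $C\kappa_J$.

Finally, let $\cF$ consist of nonlocal atoms with $o=0$, and let $\omega\in\cF$ have the largest modulus. Then $\cF\subseteq\cN(\omega)$, and $|\omega-\bar\zeta|\le2|\omega|$ on $\cF$. By \eqref{eq:poisson} and \eqref{eq:nonlocal},
\[
\nu(\cF)\le\frac{C|\omega|^2\theta(\omega)}{s_l^2}\le C\sum_{j\in J}\frac{|\omega|^2}{s_l^2\max(s_j,|\omega|)^2}\le C\sum_{j\in J}\frac1{\max(s_j,s_l)^2}\le C\kappa_J .
\]
The last step uses $|s_j-s_l|\le\max(s_j,s_l)$ and $\eta_l\le|\omega-s_l|\le3s_l/2$.
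\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\lambda>0$, and set
\[
J_i=\{j:|g_j-g_i|>\lambda\},\qquad\kappa_i=\theta_{J_i}(s_i+\ii\eta_i).
\]
Consider a pair $(i,l)$ with $|g_i-g_l|>2\lambda$. Then $J_i\cup J_l=[d]$, so $\theta\le\theta_{J_i}+\theta_{J_l}$. Let $\delta=\max(|s_i-s_l|,\eta_i,\eta_l)$. By \eqref{eq:harnack},
\begin{equation}\label{eq:five}
\max\big(\theta(s_i+\ii\delta),\,\theta(s_l+\ii\delta)\big)\le5\max(\kappa_i,\kappa_l).
\end{equation}
Assign the pair to the first of the following cases that applies. In each case we show that the expected sum of $O_{il}$ over the assigned pairs is at most $C\sum_j\kappa_j$.

\begin{enumerate}
\item \emph{$5\max(\kappa_i,\kappa_l)\ge\eps_1$.} Since $O$ is doubly stochastic, the sum is at most $2|\{j:5\kappa_j\ge\eps_1\}|\le C\sum_j\kappa_j$.

In the remaining cases \eqref{eq:five} forces $\delta>\max(\eta_i,\eta_l)$, so that $\delta=|s_i-s_l|$.

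\item \emph{$\kappa_l\ge\kappa_i$.} Then $\theta(s_l+\ii|s_i-s_l|)\le5\kappa_l$. Apply \eqref{eq:tail2} for each $l$.

\item \emph{$\theta(\zeta_i)\le5\kappa_i$.} Use $\sum_lO_{il}=1$, and apply \eqref{eq:tail1} for each $i$.

\item \emph{All other pairs.} Here $\theta(\zeta_i)>5\kappa_i\ge\theta(s_i+\ii\delta)$, so $R_i<\delta=|s_i-s_l|$. Thus the pair is counted by $\nu_l$. Also $\theta_{J_i}(\zeta_i)\le\kappa_i<\theta(\zeta_i)/5$, so $\theta_{J_l}(\zeta_i)\ge\theta(\zeta_i)/2$. Apply Lemma \ref{lem:major} with $J=J_l$ for each $l$.
\end{enumerate}

It remains to compare $\kappa_i$ with the weights \eqref{eq:p}. We have $s_i^2-s_j^2=\mu_i^2-\mu_j^2$ and $\mu_i\le s_i\le\mu_i/\sqrt\eps$. Hence
\[
\sqrt\eps\,|\mu_i-\mu_j|\le|s_i-s_j|\le|\mu_i-\mu_j|.
\]
The upper bound gives $\theta(s_i+\ii\ell_i)\ge1$, so $\eta_i\ge\ell_i$. The lower bound then gives $\kappa_i\le\eps^{-1}\sum_{j\in J_i}p_{ij}$. This proves \eqref{eq:level}. Integrating against $8\lambda\,\mathrm d\lambda$ and using \eqref{eq:overlap} proves \eqref{eq:main} for $T=1$. Dividing $A$ and $E$ by $\sqrt T$ gives the general case.

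For $i<j$ we have
\[
p_{ij}+p_{ji}\le\frac{2T(\mu_i+\mu_j)^2}{(\sigma_i^2-\sigma_j^2)^2}\le\frac{8(T\sigma_i^2+mT^2)}{(\sigma_i^2-\sigma_j^2)^2},
\]
which gives \eqref{eq:main2}. If $\sigma_i^2\ge mT$, the last expression is at most $16T/(\sigma_i-\sigma_j)^2$. This gives \eqref{eq:main3}.
\end{proof}

\section{Proof of Corollary \ref{cor:sub}}\label{app:sub}

\begin{proof}
Take $g_i=\one\{i\le k\}$. The first bound is \eqref{eq:main2}. If $\sigma_k^2\ge mT$, each of its $k(d-k)$ terms is at most $2T/(\sigma_i-\sigma_{k+1})^2$, which gives the second bound. Under the last hypothesis, $\sigma_i-\sigma_{k+1}\ge a(k+1-i)(\sigma_k-\sigma_{k+1})$. The third bound follows because $\sum_{n\ge1}n^{-2}<2$.
\end{proof}

\section{Proof of Corollary \ref{cor:cov}}\label{app:cov}

\begin{proof}
Take $g_i=\sigma_i^2\one\{i\le k\}$ in \eqref{eq:main2}. A pair $i<j\le k$ contributes at most $T\mu_i^2$. A pair $i\le k<j$ contributes $T\mu_i^2\sigma_i^4/(\sigma_i^2-\sigma_j^2)^2$. If $\sigma_i^2\ge2\sigma_k^2$, this is at most $4T\mu_i^2$. Otherwise $\mu_i^2\le2\mu_k^2$, and it is at most $2T\mu_k^2\sigma_k^4/(\sigma_k^2-\sigma_j^2)^2$. Summing over the pairs proves the claim.
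\end{proof}

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\begin{proof}[Proof of (a)]
By orthogonal invariance we may take $A$ diagonal and $v_i=e_i$. Let $\bar g_i=\E\hat\Psi_{ii}$. For $i\ne j$ and real $x$, let $U_x=\exp(x(e_ie_j^\top-e_je_i^\top))$. Replacing $A$ by $(U_x\oplus I_{m-d})AU_x^\top$ replaces $\E\hat\Psi$ by $U_x(\E\hat\Psi)U_x^\top$. Differentiate the $(i,j)$ entry at $x=0$. As $\hat\Psi$ is bounded, we may differentiate the Gaussian density under the integral, and we get
\[
\bar g_j-\bar g_i=t^{-1}(\sigma_j-\sigma_i)\,\E\big[\hat\Psi_{ij}(E_{ij}+E_{ji})\big].
\]
By Cauchy--Schwarz, $(\bar g_i-\bar g_j)^2\le2t^{-1}(\sigma_i-\sigma_j)^2\,\E\hat\Psi_{ij}^2$. If $\min(i,j)\le k$, then $p_{ij}(\sigma_i-\sigma_j)^2\le16T$, as shown at the end of Appendix \ref{app:main}. For such pairs it follows that $p_{ij}(\bar g_i-\bar g_j)^2\le C\,\E\hat\Psi_{ij}^2$.

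Next, the columns of $(p_{ij})$ have sums at most $4$. To see this, fix $j$, put $\xi_i=\mu_i+\ii\ell_i$, and let $i_0$ minimize $|\xi_i-\mu_j|$. Then $|\xi_{i_0}-\mu_i|\le2|\xi_i-\mu_j|$, so $p_{ij}\le4p_{i_0i}$ for all $i$.

Only pairs with $i\ne j$ and $\min(i,j)\le k$ can have $g_i\ne g_j$. Therefore
\[
\sum_{i,j}p_{ij}(g_i-g_j)^2\le C\sum_{i\ne j}\E\hat\Psi_{ij}^2+15\sum_i(g_i-\bar g_i)^2\le C\,\E\|\hat\Psi-\Psi\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Take $d=2$, $g=(1,0)$, $v_1=(1,1)/\sqrt2$, $\sigma_1^2=L\sqrt m$ and $\sigma_2=0$. Fix $L>0$ and let $m\to\infty$. The right side of \eqref{eq:main2} tends to $CT^2/L^2$. Diagonalizing the $2\times2$ matrix $S=\hat A^\top\hat A$ gives, when its eigenvalues are distinct,
\begin{equation}\label{eq:two}
\|\hat\Psi-\Psi\|_F^2=1-\frac{2S_{12}}{\sqrt{4S_{12}^2+(S_{11}-S_{22})^2}}.
\end{equation}
The entries of $A^\top E$ have $L^2$ norm $O(m^{1/4})$. So, up to terms that tend to zero in probability,
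\[
\frac{S_{12}}{\sqrt m}=\frac L2+\frac1{\sqrt m}\sum_aE_{a1}E_{a2},\qquad\frac{S_{11}-S_{22}}{\sqrt m}=Z_m:=\frac1{\sqrt m}\sum_a(E_{a1}^2-E_{a2}^2).
\]
The first quantity is bounded in probability.

In case (b), the summands of $Z_m$ have infinite variance. Their characteristic function is $\phi(x)=|\E e^{\ii xE_{11}^2}|^2\in[0,1]$. By Fatou's lemma, $(1-\phi(x))/x^2\to\infty$ as $x\to0$. Hence $\phi(x/\sqrt m)^m\to0$ for every $x\ne0$. Integrating against the standard Gaussian density gives $\E e^{-Z_m^2/2}\to0$, so $|Z_m|\to\infty$ in probability. By \eqref{eq:two}, $\E\|\hat\Psi-\Psi\|_F^2\to1$. This contradicts \eqref{eq:main2} when $L$ is large.

For (c), first take standard Gaussian noise. By the central limit theorem and \eqref{eq:two}, the expected error has a positive limit, whereas $T\sigma_1^2/\sigma_1^4\to0$. So the term $mT^2$ is needed. Next take Gaussian noise with variance $1$ in the first column and $2$ in the second. Then again $|Z_m|\to\infty$ in probability, and the contradiction in (b) recurs.
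\end{proof}

\end{document}
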